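# A Super-Quadratic Quantum Speedup for Estimating Normalizing Constants of Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f\colon\mathbb R^d\to\mathbb R$ be smooth and strongly convex, with condition number $\kappa$. We give a quantum algorithm that estimates $\int e^{-f}$ within multiplicative error $\epsilon$ using $\widetilde O(\kappa d^{0.499}/\epsilon)$ evaluation queries. It needs no regularity beyond a Lipschitz gradient. Childs, Li, Liu, Wang, and Zhang obtained $\widetilde O((\kappa^{7/6}d^{7/6}+\kappa d^{4/3})/\epsilon)$ and $\widetilde O(\kappa^{1/2}d^{3/2}/\epsilon)$, and asked whether sublinear dependence on $d$ is possible. Our result answers that question. Since classical algorithms need $d^{1-o(1)}$ queries, the quantum speedup in the dimension is more than quadratic. The main tool is a mean estimator for functions on Gaussian space whose Hessian is small compared with their gradient.

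## 1 Introduction

A probability density is often known only up to a scalar, and that scalar may be the quantity of interest. It is the evidence of a Bayesian model, and it determines the free energy of a physical system.

For well-conditioned log-concave densities, Ge, Lee, and Lu [2] proved that classical algorithms need $d^{1-o(1)}/\epsilon^{2-o(1)}$ queries to estimate this scalar. Childs, Li, Liu, Wang, and Zhang [1] gave quantum algorithms whose cost is proportional to $1/\epsilon$ but superlinear in $d$. They left open whether quantum queries give a provable advantage in the dimension.

Samplers have since become much faster [5, 6, 7]. However, the usual estimator of the log-normalizer has standard deviation of order $\sqrt d$. Running quantum mean estimation [3] on a sampler of cost $C$ therefore takes about $C\sqrt d/\epsilon$ queries. That approach stops at $\sqrt d$ however good the sampler is. We show that the true exponent is smaller than $1/2$.

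**Formulation.** The model is that of [1]. The function $f$ is $\mu$-strongly convex, its gradient is $L$-Lipschitz, and $\kappa=L/\mu$. As in the annealing analyses of [1, 2], its minimizer is the origin. We rescale so that $\mu=1$. Access to $f$ is through the evaluation oracle $O_f|x,y\rangle=|x,y+f(x)\rangle$. We write
$$Z=\int_{\mathbb R^d}e^{-f(x)}\,dx,\qquad \rho=e^{-f}/Z.$$

**Contributions.**

**Theorem 1.1 (Main result).** *For every $\epsilon\in(0,1)$, there is a quantum algorithm that makes*
$$\widetilde O\big(\kappa\,d^{\frac12-\frac1{690}}\,\epsilon^{-1}\big)$$
*queries to $O_f$ and, with probability at least $3/4$, outputs $\widetilde Z$ with $(1-\epsilon)Z\le\widetilde Z\le(1+\epsilon)Z$.*

*Table 1: Query complexity of estimating $Z$.*

| Method | Oracle | Complexity |
|---|---|---|
| Classical lower bound, $\kappa=3$ [2] | evaluation and gradient | $d^{1-o(1)}\epsilon^{-2+o(1)}$ |
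| Quantum multilevel Langevin [1] | evaluation | $\widetilde O((\kappa^{7/6}d^{7/6}+\kappa d^{4/3})\epsilon^{-1})$ |
| Quantum annealing with MALA [1] | evaluation and gradient | $\widetilde O(\kappa^{1/2}d^{3/2}\epsilon^{-1})$ |
| **Theorem 1.1** | evaluation | $\widetilde O(\kappa d^{0.499}\epsilon^{-1})$ |

Theorem 1.1 improves the first bound of [1, Theorem 1.2] for all $\kappa$, and the second whenever $\kappa\le d^2$. Its dependence on $\epsilon$ is optimal up to $\epsilon^{-o(1)}$, by the lower bound in [1]. For constant $\kappa$ and $\epsilon$, the classical complexity exceeds the square of the quantum complexity by a power of $d$.

The saving below $1/2$ is small, and we have not optimized it. We count queries only.

**Techniques.**

- *Means as eigenvalues (Theorem 3.1).* We encode a Gaussian mean in an exact eigenvalue of a perturbed harmonic oscillator. The fluctuations of the oscillator cancel those of the function, so phase estimation can work at a smaller scale than ordinary mean estimation.
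- *A pointwise identity (Proposition D.1).* We express $\log Z$ through posterior residuals at one fixed sample from $\rho$. These residuals are conditionally centered, which gives the small Hessian that Theorem 3.1 needs.
- *Fast-decaying corrections (Lemma B.1).* A Langevin discretization of cost $\widetilde O(\kappa n)$ has error $O(\sqrt d\,n^{-3/2})$. The fine levels of a multilevel estimator therefore cost less than $\sqrt d$, and only the coarsest level needs the new mean estimator.

**Open questions.**

- What is the optimal exponent of $d$ at constant $\kappa$? We do not know whether it is positive.
- Can a dimension exponent below $1/2$ be combined with a $\sqrt\kappa$ dependence?

## 2 Preliminaries

**Basic tools of quantum computation.** As in [1], registers hold real numbers and the oracle is exact. Unitaries independent of $f$ cost no queries. We use four standard tools.

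- **(Q1)** A gradient of $f$ can be computed to any prescribed accuracy and confidence with $O(1)$ queries to $O_f$ ([9]; see [1, Lemma C.1]). Every quantity that we output or convert to a phase or rotation depends continuously on the gradients used. We therefore count a gradient as $O(1)$ evaluations.
- **(Q2)** If a randomized computation has output variance at most $\sigma^2$, its mean can be estimated within $\varepsilon$, with failure probability $\delta$, using $\widetilde O((1+\sigma/\varepsilon)\log(1/\delta))$ coherent runs [3].
- **(Q3)** Suppose $|X(\omega,\xi)|\le B$ and the law of $\xi$ is known. Then the diagonal unitary $e^{i\mathbb E_\xi X(\omega,\xi)}$ can be implemented within error $\delta$ using $O(B+\log(1/\delta))$ evaluations of $X$. This is Hamiltonian simulation [10] applied to the block-encoding that prepares $\xi$, rotates a qubit by $\arccos(X/B)$, and unprepares $\xi$.
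- **(Q4)** Phase estimation samples the spectral measure of a unitary in a given state, within $\varepsilon$ and with probability $0.99$, using $O(1/\varepsilon)$ controlled applications.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$ for matrix norms, and $\|\cdot\|_p$ for the $L^p$ norm. For a random matrix, $\|\cdot\|_p$ is the $L^p$ norm of its operator norm. The letter $C$ denotes universal constants. The notation $\widetilde O$ hides powers of $\log(2\kappa d/\epsilon)$, or of $\log(q+G/\varepsilon)$ in Section 3 and Appendix C.

Let $\gamma$ be the standard Gaussian measure and let $N=-\Delta+\omega\cdot\nabla$ on $L^2(\gamma)$. Its semigroup is
$$P_tF(\omega)=e^{-tN}F(\omega)=\mathbb E_{z\sim\gamma}F(e^{-t}\omega+\beta_tz),\qquad \beta_t=\sqrt{1-e^{-2t}}.$$
We have $\nabla P_t=e^{-t}P_t\nabla$. For a vector field $A$, integration by parts and Bessel's inequality give
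$$\|\nabla P_tA\|_{\rm F}^2\le P_t|A|^2/(2t).\tag{2.1}$$
We also use Gaussian concentration:
$$\|F-\mathbb EF\|_p\le C\sqrt p\,\|\nabla F\|_p\quad(p\ge2),\qquad \mathbb Ee^{F-\mathbb EF}\le e^{\operatorname{Lip}(F)^2/2}.\tag{2.2}$$
For symmetric $D\times D$ matrices $H_k$ and independent standard Gaussians $z_k$, the matrix Gaussian series bound [20] gives
$$\Big\|\sum_kz_kH_k\Big\|_p\le C\sqrt{p+\log D}\,\Big\|\sum_kH_k^2\Big\|_{\rm op}^{1/2}.\tag{2.3}$$
Lipschitz constants with respect to a Brownian path refer to the Cameron–Martin norm.

For a probability measure $\nu$, let $\nu_{s,\theta}(dy)\propto e^{\langle\theta,y\rangle-s|y|^2/2}\nu(dy)$, and let $m^\nu(s,\theta)$ be its mean. If $x\sim\nu$ and $\theta_s=sx+B_s$ for an independent Brownian motion $B$, then $\nu_{s,\theta_s}$ is the law of $x$ given $(\theta_r)_{r\le s}$. An $a$-strongly log-concave measure has Poincaré constant at most $1/a$.

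## 3 Quantum Algorithm for Gaussian Means

For a $G$-Lipschitz function, (Q2) estimates the Gaussian mean with $\widetilde O(G/\varepsilon)$ evaluations. We save a factor $q$ when a slightly smoothed version of the function has a small Hessian.

**Theorem 3.1.** *There is a universal $c_0>0$ with the following property. Let $q\ge2$, and let $F\colon\mathbb R^D\to\mathbb R$ be $G$-Lipschitz with*
$$\big\|\nabla^2P_{q^{-10}}F\big\|_{q^6}\le c_0\,G\,q^{-15}\tag{3.1}$$
*under $\gamma$. Given $G$ and $q$, a quantum algorithm estimates $\mathbb E_\gamma F$ within $\varepsilon$, with probability $0.99$, using $\widetilde O(q^{12}+G/(q\varepsilon))$ evaluations of $F$.*

Here is the idea. Scale $F$ so that $G=q^3$, let $V$ be a smoothing of $F$, and solve $N\phi=\mathbb EF-V$. Then
$$(N+V+|\nabla\phi|^2)\,e^\phi=(\mathbb EF)\,e^\phi.$$
By (3.1), $|\nabla\phi|^2$ is nearly constant. In the state $e^\phi$, the observables $N$ and $V$ may each fluctuate by $q^3$, but their sum hardly fluctuates.

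We write $V$ into a pointer register at resolution $q^2$, which disturbs $N$ by only $O(q^2)$. The sum of $N$ and the pointer is an observable that does not depend on $F$, and it fluctuates by $O(q^2)$. Phase estimation then costs $q^2/\varepsilon$ in place of $q^3/\varepsilon$. The proof is in Appendix C.

## 4 Quantum Algorithm for Estimating Normalizing Constants

Let $x\sim\rho$, $\theta_s=sx+B_s$, and $m_s=m^\rho(s,\theta_s)$. We start from the identity
$$\log Z=-f(x)-\log\rho_{S,\theta_S}(x)+\int_0^S\langle x-m_s,dB_s\rangle+\frac12\int_0^S|x-m_s|^2\,ds.\tag{4.1}$$
For large $S$, the posterior $\rho_{S,\theta_S}$ is nearly Gaussian, so the second term is easy to approximate.

The identity holds almost surely. We may therefore fix $x$ and the values of $B$ on a grid, and average only over what remains. Replacing $m_s$ by Langevin samples turns each integrand into an inner product of two Lipschitz functions of Gaussian variables.

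The Hessian of such an inner product pairs the second derivatives of one factor with the other factor. That other factor has length about $\sqrt d$, but it is a centered random vector. Matrix concentration then bounds the smoothed Hessian without a factor $\sqrt d$.

**Algorithm 1: Estimating the normalizing constant (informal).**

1. Sample $x$ and the grid values of $B$ (Lemma D.2).
2. Reduce (4.1) to a finite weighted sum of Gaussian means (Proposition D.1).
3. Split this sum into a coarse term and multilevel corrections.
4. Estimate the corrections by (Q2) (Lemma D.3).
5. Estimate the coarse term by Theorem 3.1 (Lemma D.4).
6. Add the estimates and exponentiate.

Appendix D sets the parameters and proves Theorem 1.1.

## A Related Work

### A.1 Classical methods

Recent high-accuracy samplers use $\widetilde O(\kappa d^{1/5})$ [5] or $\widetilde O(\kappa^{2/3}d^{1/3})$ [6] gradient queries. Composing them with quantum mean estimation suggests costs $\kappa d^{7/10}/\epsilon$ and $\kappa^{2/3}d^{5/6}/\epsilon$ for estimating $Z$. Theorem 1.1 is below the first always, and below the second for $\kappa\le d$. At $\kappa=2$ and constant accuracy, sampling takes $d^{o(1)}$ queries [7], though more than polylogarithmically many [8]. Even that rate would leave the composition at $d^{1/2+o(1)}$.

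Our classical ingredients draw on the following work.

- Identity (4.1) is the pointwise relation between information and estimation [12], in the notation of stochastic localization [14]. An averaged form is used for likelihood estimation in [13].
- Multilevel Langevin estimation of $Z$ is due to [2].
- Our integrator is a randomized midpoint method [15, 16], analyzed in the norm of [17].
- High-order regularity after Gaussian smoothing, which we use for quadrature, also underlies [5, 7]. Our proof of it uses Appell polynomials, a tool in recent work on Poincaré constants [19].

### A.2 Quantum computing

The closest earlier work is [1], which uses the quantum multilevel method of [18], as we do. Cornelissen and Hamoudi [4] improved the estimation of telescoping products, and [21, 22] improved quantum volume estimation. These algorithms combine quadratic speedups for mixing and for averaging.

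The unitary in Appendix C.4, a reflection times a Cayley transform, is adapted from the mean estimator of Kothari and O'Donnell [11]. Their reflection is about one state and their observable is a classical random variable. Here the reflection is about a subspace, and the observable contains $N$, which does not commute with the function being averaged. The ground-state transform and the Gaussian pointer are standard in mathematical physics.

## B Tools from Classical Sampling

### B.1 A Lipschitz multilevel sampler

Fix $\alpha\ge1$ and $\delta\in(0,1/2)$, and consider parameters $s$ with $\alpha\le1+s\le2\alpha$. Let $W$ be a two-sided Brownian motion in $\mathbb R^d$. For $v\in\mathbb R^d$, put $W^v_t=W_t+tv/\sqrt{8\kappa\alpha}$.

**Lemma B.1.** *There are maps $T(s,\theta,W)$ and $T_n(s,\theta,W)$, $n\ge1$, with the following properties. The map $T_n$ also depends on independent random numbers, called kick times.*

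*(a) $T(s,\theta,W)$ has law $\rho_{s,\theta}$. It is $O(\alpha^{-1/2})$-Lipschitz in $W$ and $O(\alpha^{-1})$-Lipschitz in $\theta$. Moreover,*
$$\|T(s,\theta,W)-T(s',\theta',W)\|_2\le C\alpha^{-1}\|\theta'-\theta-(s'-s)T(s',\theta',W)\|_2.$$

*(b) For fixed kick times, $T_n$ uses $O(n\kappa\log\frac1\delta)$ gradients and is $O(\alpha^{-1/2})$-Lipschitz in $W$. It reads $O(dn\kappa\log\frac1\delta)$ linear functionals of the increments of $W$, all in a time window of length $O(\kappa\log\frac1\delta)$.*

*(c) Averaging over $W$ and the kick times,*
$$\mathbb E|T_n(s,\theta,W^v)-T(s,\theta+v,W)|^2\le Cn^{-3}\Big(\frac d\alpha+\frac{|v|^2}{\alpha^2}\Big)+\delta\,(d+|\theta+v|^2).$$

*Proof.* Dilate space by $\sqrt{2\kappa\alpha}$, so that the potential $U$ of $\rho_{s,\theta}$ is $1$-smooth and $\frac1{2\kappa}$-strongly convex. For any $y,y'$ we then have $\nabla U(y)-\nabla U(y')=H(y-y')$ for a symmetric $H$ with $\frac1{2\kappa}I\preceq H\preceq I$. To see this, average the Hessian of a mollification of $U$ along the segment and pass to a limit.

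The underdamped Langevin diffusion with position $X$ and velocity $Y-X$ is
$$dX=(Y-X)\,dt,\qquad dY=(X-Y)\,dt-\nabla U(X)\,dt+2\,dW.\tag{B.1}$$
At stationarity, $X$ has density proportional to $e^{-U}$ and the velocity is standard Gaussian. Replacing $W$ by $W^v$ is the same as replacing $\theta$ by $\theta+v$.

For a difference $e=(a,b)$ of two states, let $\Gamma=|b-a|^2+\langle a,Ha\rangle$. Then
$$|b-a|^2+\langle b,Ha\rangle\ge\Gamma/2,\qquad \Gamma\ge|e|^2/(6\kappa).\tag{B.2}$$

*The exact map.* If one of two solutions has an additional force $w_t$, then (B.2) gives
$$\tfrac{d}{dt}|e|^2\le-\Gamma+2|e||w_t|\le-\frac{|e|^2}{12\kappa}+12\kappa|w_t|^2.$$
Taking $w=0$ shows that solutions started in the remote past converge to a stationary solution determined by $W$. Let $T$ be its position at time $0$, in the original units. Part (a) follows by integrating the inequality, with $w$ the force caused by a change in $W$, in $\theta$, or in $(s,\theta)$.

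*The discrete map.* Start from $(0,0)$ at time $-C\kappa\log\frac1\delta$. Use steps of length $\eta=\eta_0/n$, where $\eta_0$ is a small constant. In each step, replace the force in (B.1) by one impulse $-\eta\nabla U(X)$, applied to $Y$ at a uniformly random kick time. Solve the remaining linear equation exactly. The position at time $0$ defines $T_n$, and the counts in (b) follow.

Let $S_t$ be the flow of $\dot a=b-a$, $\dot b=a-b$. It is a symmetric contraction that preserves $a+b$ and multiplies $b-a$ by $e^{-2t}$. Write $S_te=(a_t,b_t)$. In both comparisons below, a step with kick time $t\in[0,\eta]$ has the form
$$e^+=e'+\xi,\qquad e'=S_\eta e-\eta S_{\eta-t}\big(0,H(a_t+r)\big),$$
for perturbations $r$ and $\xi$. The vectors $b-a$, $H^{1/2}a$, and $H^{1/2}b$ have length $O(\sqrt\Gamma)$. Hence $|e'-e|\le C\eta(\sqrt\Gamma+|r|)$, and
$$\begin{aligned}\langle e,e'-e\rangle&=-\tfrac{1-e^{-2\eta}}2|b-a|^2-\eta\langle b_{\eta-t},H(a_t+r)\rangle\\&\le-\eta\Gamma/2+C\eta^2\Gamma+C\eta\sqrt\Gamma\,|r|.\end{aligned}$$
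For small $\eta_0$, it follows that
$$|e^+|^2\le\Big(1-\frac\eta{12\kappa}\Big)|e|^2+C\eta|r|^2+2\langle e,\xi\rangle+2|\xi|^2.\tag{B.3}$$

First compare two discrete paths whose Brownian motions differ by $\int w\,dt$. Then $|r|^2,|\xi|^2\le4\eta\int_{\rm step}|w|^2$. By Young's inequality, (B.3) gives $|e^+|^2\le|e|^2+C\kappa\int_{\rm step}|w|^2$. Summing over the steps proves the Lipschitz bound in (b).

Next compare the discrete path with the stationary solution, both driven by $W^v$. Put $d'=d+|v|^2/\alpha$, so that $\mathbb E|\nabla U(X_u)|^2\le d'$. Now $r$ is the first component of $\int_0^tS_{t-u}(0,\nabla U(X_u))\,du$, and
$$\xi=\int_0^\eta g(u)\,du-\eta g(t),\qquad g(u)=S_{\eta-u}(0,\nabla U(X_u)).$$
Since $\|X_u-X_{u'}\|_2\le|u-u'|\sqrt d$, both $\|r\|_2$ and $\|\xi\|_2$ are $O(\eta^2\sqrt{d'})$. Also, $\xi$ has mean zero given $W$ and the earlier kick times. Thus
$$\mathbb E|e^+|^2\le\Big(1-\frac\eta{12\kappa}\Big)\mathbb E|e|^2+C\eta^4d'.$$
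The accumulated error is $O(\kappa\eta^3d')$. In the original units, the initial squared error is $O(d+|\theta+v|^2)$ in expectation. Iterating and undoing the dilation proves (c). ∎

### B.2 Smoothness of the posterior error

For a probability measure $\nu$ on $\mathbb R^d$, define
$$\psi^\nu_y(r)=\mathbb E_{z\sim\gamma}\big|y-m^\nu(r,ry+\sqrt r z)\big|^2.$$

**Lemma B.2.** *If $\nu$ is $a$-strongly log-concave, then for $r\ge0$ and $k\ge1$,*
$$\frac1{k!}\,\mathbb E_{y\sim\nu}\big|\partial_r^k\psi_y^\nu(r)\big|\le25d\,(50k)^k(a+r)^{-k-1}.$$

*Proof.* The derivatives of $m^\nu(r,\theta)$ are cumulants of polynomials under $\nu_{r,\theta}$. They grow at most polynomially in $\theta$, locally uniformly in $r$. This justifies the differentiations and Taylor remainders below.

With $\theta=ry+\sqrt rz$, we have $\psi_y^\nu(r+r')=\mathbb E_z\psi_y^{\nu_{r,\theta}}(r')$. Given $\theta$, the point $y\sim\nu$ has law $\nu_{r,\theta}$, which is $(a+r)$-strongly log-concave. By Jensen's inequality and scaling, it suffices to treat $r=0$ and $a=1$.

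Let $X\sim\nu$. Define the Appell tensors $A_j$ by
$$\frac{e^{\langle w,x\rangle}}{\mathbb Ee^{\langle w,X\rangle}}=\sum_j\frac{\langle A_j(x),w^{\otimes j}\rangle}{j!}.$$
They are centered for $j\ge1$. For a symmetric tensor $M$, we have $\partial_i\langle A_j,M\rangle=j\langle A_{j-1},M_i\rangle$, where $M_i$ is $M$ with one index fixed to $i$. Iterating the Poincaré inequality gives $\|\langle A_j(X),M\rangle\|_2\le j!\,\|M\|_{\rm F}$.

Let $n=2k$, and let $\mathcal P\subset L^2(\gamma)$ be the polynomials of degree at most $n$. Define $L_t\colon\mathcal P\to L^2(\nu\otimes\gamma)$ by
$$L_tp=\sum_{j=0}^n\frac{t^j}{j!}\langle A_j(X),\nabla^jp(z)\rangle=\big[(\mathbb Ee^{tX\cdot\nabla})^{-1}p\big](tX+z).$$
The Hermite expansion gives $\mathbb E\|\nabla^jp\|_{\rm F}^2\le n^j\|p\|_2^2$. Therefore $\|L_t-L_0\|_{\rm op}\le1/4$ on the complex disc $|t|\le1/(5\sqrt n)$. Since $L_0$ is an isometry,
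$$\Pi_t=L_t(L_{\bar t}^*L_t)^{-1}L_{\bar t}^*$$
is holomorphic on this disc, with norm at most $4$. For real $t$, it is the orthogonal projection onto polynomials of degree at most $n$ in $Y=tX+z$.

We have $\mathbb E[X\mid Y]=m^\nu(t^2,tY)$. In the expansion of $m^\nu(t^2,ty)$ at fixed $y$, the coefficient of $t^j$ is a polynomial in $y$ of degree at most $j$. Hence $\mathbb E[X\mid Y]=\Pi_tX+O(t^{n+1})$ in $L^2$ as $t\to0$. The implied constant may depend on $\nu$ and $d$.

It follows that $\psi_X^\nu(t^2)$ agrees through order $t^n$, in $L^1(\nu)$, with
$$\mathbb E_z\sum_{i=1}^d\big((1-\Pi_t)(X_i-\mathbb EX_i)\big)^2.$$
This function is holomorphic on the disc and has $L^1(\nu)$ norm at most $25d$. Cauchy's estimate bounds its coefficient of $t^{2k}$ by $25d(5\sqrt n)^{2k}=25d(50k)^k$. ∎

## C Quantum Algorithm for Gaussian Means: Details

### C.1 Phases of smoothed functions

**Lemma C.1.** *Let $F$ be $G$-Lipschitz. The phase $e^{ibP_tF(\omega)}$, controlled on $\omega$ and on $|b|\le b_0$, can be implemented with $\widetilde O(1+b_0G\sqrt t)$ evaluations of $F$. The dependence on the implementation error is polylogarithmic.*

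*Proof.* Write $\omega_z=e^{-t}\omega+\beta_tz$, and prepare a Gaussian ancilla $z'$. Apply $e^{ibF(\omega_{z'})}$. Then apply (Q3), averaging over $z$, to a clipped version of
$$X=bF(\omega_z)-bF(\omega_{z'}).$$
Without clipping, the total phase is $bP_tF(\omega)$ for every $z'$, so the ancilla is unchanged. For each $\omega$, the variable $X$ is centered and $2b_0G\sqrt t$-Lipschitz in $(z,z')$. Clipping at $\widetilde O(b_0G\sqrt t)$ therefore changes the phase negligibly in $L^2(z')$, uniformly in $\omega$. ∎

### C.2 An exact eigenvalue

Assume the hypotheses of Theorem 3.1, and rescale $F$ and $\varepsilon$ so that $G=q^3$. The target cost becomes $\widetilde O(q^{12}+q^2/\varepsilon)$. Put $p=q^6$ and $r_0=q^{-2}$, and define
$$\widetilde F=P_{q^{-10}}F,\qquad V=P_{r_0}\widetilde F,$$
$$\phi=-\int_0^\infty(P_rV-\mathbb EF)\,dr,\qquad u=-\int_0^\infty r\,(P_rV-\mathbb EF)\,dr.$$
Then $N\phi=\mathbb EF-V$ and $Nu=\phi$. All four functions are $q^3$-Lipschitz, and their derivatives of each positive order are bounded. By (3.1), their Hessians have $L^p$ norm at most $c_0q^{-12}$.

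For $b\in[0,1]$, let $\Phi_b=e^{b\phi}/\|e^{b\phi}\|_2\in L^2(\gamma)$, and let $\Phi=\Phi_1$. By (2.2), $\|\Phi_b^2\|_2\le e^{4p}$. Interpolating with $\|\Phi_b^2\|_1=1$ gives $\|\Phi_b^2\|_{p/(p-2)}\le e^{16}$. Hölder's inequality then yields
$$\|X\Phi_b\|_2\le C\|X\|_p.\tag{C.1}$$
Here $X$ may depend on $\omega$ and on further independent Gaussian variables.

Suppose two vector fields satisfy $|g_j|\le q^3$ and $\|\nabla g_j\|_p\le c_0q^{-12}$. Combining (C.1) with (2.2) gives
$$\big\|\big(\langle g_1,g_2\rangle-\mathbb E\langle g_1,g_2\rangle\big)\Phi_b\big\|_2\le Cc_0q^{-6}.\tag{C.2}$$

Finally, set
$$Q=|\nabla\phi|^2-\frac{|\nabla V|^2}{4q^4},\qquad \mathcal E=\mathbb E_\gamma F-\mathbb E_\gamma Q.$$
Replacing $F$ by $-F$ leaves $Q$ unchanged. Thus $\mathbb EF=\frac12(\mathcal E(F)-\mathcal E(-F))$, and it suffices to estimate $\mathcal E$.

**Lemma C.2.** *There are isometries $J_1,J_2$ on $L^2(\gamma)$, with values in larger spaces, and self-adjoint operators $H_1,H_2$ independent of $F$, such that*
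$$(J_1^*H_1J_1+J_2^*H_2J_2)\Phi=\mathcal E\Phi,\qquad \|(H_1-\mathcal E)J_1\Phi\|_2+\|H_2J_2\Phi\|_2\le Cq^2.$$
*Each $J_i$ appends a fixed ancilla and applies a unitary. It can be implemented with $\widetilde O(1)$ evaluations of $F$.*

*Proof. The pointer.* Let $\chi\in L^2(\mathbb R)$ be the square root of the density of $\mathcal N(0,q^4)$. Define
$$(J_1\psi)(\omega,y)=\psi(\omega)\chi(y-V(\omega)),\qquad H_1=N+y.$$
In the Fourier basis of the pointer, $J_1$ applies the phase $e^{-ikV(\omega)}$. Apart from a negligible Gaussian tail, $|k|=\widetilde O(q^{-2})$. By Lemma C.1, the cost is $\widetilde O(1+q^{-2}\cdot q^3\cdot q^{-1})=\widetilde O(1)$.

Let $\mathcal L=N-2\nabla\phi\cdot\nabla$. The product rule gives
$$H_1J_1\Phi=\Phi\cdot\Big[(\mathbb EF-|\nabla\phi|^2+y-V)\chi-(\mathcal LV)\chi'-|\nabla V|^2\chi''\Big],\tag{C.3}$$
where $\chi$ and its derivatives are evaluated at $y-V$. We have $\int y\chi^2=\int\chi\chi'=0$ and $-\int\chi\chi''=1/(4q^4)$. Therefore
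$$J_1^*H_1J_1\Phi=(\mathbb EF-Q)\Phi.\tag{C.4}$$

The integrated Bochner identity for the measure $\Phi^2\gamma$ reads
$$\|(\mathcal LV)\Phi\|_2^2=\mathbb E\Big[\Phi^2\big(\|\nabla^2V\|_{\rm F}^2+\langle\nabla V,(I-2\nabla^2\phi)\nabla V\rangle\big)\Big].$$
By (2.1) and (C.1), this is $O(q^8)$. The norms of $y\chi$, $\chi'$, and $\chi''$ are $O(q^2)$, $O(q^{-2})$, and $O(q^{-4})$. Insert these bounds into (C.3), using (C.2) for $|\nabla\phi|^2$ and the bound $|\nabla V|^2\le q^6$. This gives $\|(H_1-\mathcal E)J_1\Phi\|_2\le Cq^2$.

*The correction.* Let $\nu$ be the measure $e^{-r_1-r_2}dr_1dr_2$ on $[r_0,\infty)^2$, minus a point mass $e^{-2r_0}/(4q^4)$ at $(r_0,r_0)$. Its total variation $\|\nu\|$ is at most $2$. For independent Gaussians $z_1,z_2$, put
$$\omega_j=e^{-r_j}\omega+\beta_{r_j}z_j,\qquad g_j=\nabla\widetilde F(\omega_j).$$
Since $\nabla P_r=e^{-r}P_r\nabla$, we have
$$Q(\omega)=\int\mathbb E_{z_1,z_2}\langle g_1,g_2\rangle\,d\nu.$$

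Define
$$h=q\sum_{j=1}^2\frac{\widetilde F(\omega_j)}{\beta_{r_j}},\qquad \mathcal B=\tfrac12\big[(z_1-\nabla_{z_1})\cdot\nabla_{z_2}+(z_2-\nabla_{z_2})\cdot\nabla_{z_1}\big].$$
The operator $\mathcal B$ is self-adjoint, being half the difference of the operators $N$ in the variables $(z_1\pm z_2)/\sqrt2$. Since $\nabla_{z_j}h=qg_j$,
$$q^{-2}\mathcal Be^{ih}=\Big[\langle g_1,g_2\rangle+\frac i{2q}\big(\langle z_1,g_2\rangle+\langle z_2,g_1\rangle\big)\Big]e^{ih}.\tag{C.5}$$
For fixed $\omega,r_1,r_2$, the imaginary term in brackets has mean zero and $L^2$ norm at most $q^2$.

Let $h'$ and $\mathcal B'$ be the same objects for fresh Gaussians $\omega',z_1',z_2'$ and the same $r_1,r_2$. The isometry $J_2$ appends all these Gaussian registers, and a register for $(r_1,r_2)$ with law $|\nu|/\|\nu\|$. It then applies $e^{i(h+h')}$. Since $1/\beta_{r_j}=O(q)$, Lemma C.1 gives cost $\widetilde O(1+q^2\cdot q^3\cdot q^{-5})=\widetilde O(1)$.

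Let
$$H_2=\|\nu\|\,\frac{d\nu}{d|\nu|}(r_1,r_2)\;q^{-2}(\mathcal B-\mathcal B').$$
By (C.5), $J_2^*H_2J_2\Phi=(Q-\mathbb EQ)\Phi$. Adding (C.4) proves the eigenvalue equation.

For fixed $(r_1,r_2)$, the primed and unprimed inner products have the same Gaussian mean. By (C.2), each is within $O(1)$ of that mean in the relevant $L^2$ norm. Hence $\|H_2J_2\Phi\|_2\le Cq^2$. ∎

### C.3 Preparing the eigenvector

**Lemma C.3.** *If $c_0$ is small enough, then $\widetilde O(q^{12})$ evaluations of $F$ prepare a state within $0.01$ of $\Phi$, up to a global phase.*

*Proof.* Let $\ell=C_1q^6$ and $K=e^{i\ell u}Ne^{-i\ell u}$. Using $Nu=\phi$,
$$\frac i\ell K\Phi_b=\big(\phi-2b\langle\nabla u,\nabla\phi\rangle+i\ell|\nabla u|^2\big)\Phi_b+\frac i\ell N\Phi_b.$$
Integration by parts gives
$$\partial_b\Phi_b=\big(\phi-\mathbb E[\phi\Phi_b^2]\big)\Phi_b=\big(\phi-2b\,\mathbb E[\langle\nabla u,\nabla\phi\rangle\Phi_b^2]\big)\Phi_b.$$
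Also, $N\Phi_b=(b(\mathbb EF-V)-b^2|\nabla\phi|^2)\Phi_b$, which has norm $O(q^6)$ by (C.1) and (2.2). Applying (C.2) to the two inner products, we obtain
$$\Big\|\partial_b\Phi_b-i\Big(\frac K\ell-\ell\,\mathbb E|\nabla u|^2\Big)\Phi_b\Big\|_2\le C\Big(C_1c_0+\frac1{C_1}\Big).$$
Choose $C_1$ large and then $c_0$ small, so that the right side is at most $0.001$. By Duhamel's formula,
$$e^{iK/\ell}\Phi_0=e^{i\ell u}e^{iN/\ell}e^{-i\ell u}\Phi_0$$
is within $0.001$ of $\Phi$, up to a phase. The state $\Phi_0=1$ and the middle factor cost no queries.

It remains to approximate $\ell u$ within a small constant in both $L^2(\gamma)$ and $L^2(\Phi^2\gamma)$. By (C.1), approximation in $L^p(\gamma)$ suffices.

Truncate the integral defining $u$ at $\bar r=C\log q$. The omitted part is centered and has Lipschitz constant at most $q^3(1+\bar r)e^{-\bar r}$, so (2.2) makes it negligible. With $t=r_0+q^{-10}$, the remaining part of $\ell u(\omega)$ is the mean of
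$$-\ell\,\bar r\,r\,\big[F(e^{-r-t}\omega+\beta_{r+t}z)-F(z')\big]$$
over uniform $r\in[0,\bar r]$ and Gaussian $z,z'$. For each $r$, the bracket is centered and $2q^3$-Lipschitz in $(\omega,z,z')$. Clipping at $\widetilde O(\ell q^3\sqrt p)=\widetilde O(q^{12})$ therefore causes negligible $L^p$ error. Now apply (Q3). ∎

### C.4 Proof of Theorem 3.1

Measure $H_1$ on an approximate copy of $J_1\Phi$. By Lemma C.2 and Chebyshev's inequality, the median of a few outcomes is a number $E$ with $|E-\mathcal E|\le Cq^2$. We show how to halve an error bound $\Delta\le Cq^2$.

Let
$$J=\frac{J_1\oplus J_2}{\sqrt2},\qquad H=2(H_1-E)\oplus2H_2,\qquad \Psi=J\Phi,\qquad \delta=\mathcal E-E.$$
By Lemma C.2,
$$H\Psi=\delta\Psi+w,\qquad J^*w=0,\qquad \|H\Psi\|_2\le C_2q^2.$$
Take $\Omega=C_3q^2$, with $C_3$ much larger than $C_2$, and consider
$$U=(2JJ^*-1)\,\frac{\Omega-iH}{\Omega+iH}.$$
The Cayley transform costs no queries, and the reflection costs $\widetilde O(1)$ evaluations.

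Let $\Psi'=(1+iH/\Omega)\Psi$. Then
$$\Psi'=(1+i\delta/\Omega)\Psi+iw/\Omega,\qquad U\Psi'=(1-i\delta/\Omega)\Psi+iw/\Omega.$$
With $\vartheta=-2\arctan(\delta/\Omega)$, it follows that
$$\|U\Psi'-e^{i\vartheta}\Psi'\|_2\le\frac{C_2}{C_3}|\vartheta|,\qquad \|\Psi'-\Psi\|_2\le\frac{C_2}{C_3}.$$
For large $C_3$, Chebyshev's inequality shows that the spectral measure of $U$ in the normalized state $\Psi'$ has mass at least $0.99$ within $|\vartheta|/10$ of $\vartheta$.

Prepare an approximation to $\Psi$ by Lemma C.3, and run (Q4) at precision $\Delta/(10\Omega)$. With probability at least $2/3$, this determines $\delta$ within $\Delta/2$. The preparation error affects only the success probability. Each run uses one preparation and $O(q^2/\Delta)$ applications of $U$.

Amplify by medians, update $E$, and repeat until $\Delta\le\varepsilon$. It suffices to implement each $U$ with error inverse polynomial in the total number of applications. The total cost is $\widetilde O(q^{12}+q^2/\varepsilon)$. Running this for $F$ and for $-F$ proves the theorem. ∎

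## D Quantum Algorithm for Estimating Normalizing Constants: Details

Let $\lambda$ be the largest power of two not exceeding $d^{1/690}$. Set
$$\tau=\lambda^{-6},\qquad n_0=\lambda^8,\qquad n_1=\lambda^2,\qquad q=2\lambda^{15}.$$
Let $n_*\ge n_0$ be a power of two equal to $\lambda^2d^{1/3}\epsilon^{-2/3}$ times a sufficiently large polylogarithmic factor.

The *grid* consists of the times $(1+\tau)^j-1$, from $0$ up to the first such time $S$ exceeding $10^4\kappa^2d/\epsilon$. It has $\widetilde O(1/\tau)$ intervals. For an interval $[s_-,s_+]$, write
$$\alpha=1+s_-,\qquad h=s_+-s_-=\tau\alpha,\qquad \theta_\pm=\theta_{s_\pm},\qquad B_\pm=B_{s_\pm}.$$
On this interval we use Lemma B.1 with this $\alpha$. We take its parameter $\delta$ inverse polynomial in $\kappa d/\epsilon$, small enough that the last term of part (c) is negligible for all $n\le n_*$.

### D.1 Reduction to finitely many means

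Let $x\sim\rho$ and $\theta_s=sx+B_s$. Let $\mathcal F$ be generated by $x$ and the grid values of $B$. For $s\in(s_-,s_+)$, define
$$\zeta=\frac{B_+-B_s}{\sqrt{s_+-s}},\qquad R=\sqrt\alpha\,\big(x-T(s,\theta_s,W)\big).$$
A prime means that $W$ is replaced by an independent copy $W'$. Put
$$Y_0=-f(x)+\frac d2\log\frac{2\pi}{1+S}+\frac{|\nabla f(x)-B_S|^2}{2(1+S)}.$$

**Proposition D.1.** *There are explicit nodes $s_1,\dots,s_M$, with $M=\widetilde O(1/\tau)$, and positive weights $a_i,b_i$ such that*
$$\mathbb E\Big|\log Z-Y_0-\sum_i\mathbb E\big[a_i\langle\zeta_i,R_i\rangle+b_i\langle R_i,R_i'\rangle\bigm|\mathcal F\big]\Big|\le\frac\epsilon{1000}.\tag{D.1}$$
*The weights satisfy $\sum a_i=\widetilde O(\tau^{-1/2})$, $\sum b_i=\widetilde O(1)$, and $\sum(a_i^2+b_i^2)=\widetilde O(1)$.*

*Proof.* Let $\Lambda(s,\theta)=\log\int e^{-f(y)+\langle\theta,y\rangle-s|y|^2/2}dy$. Then $\nabla\Lambda=m^\rho$ and $\partial_s\Lambda+\frac12\Delta\Lambda=-\frac12|m^\rho|^2$. Itô's formula gives
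$$d\log\rho_{s,\theta_s}(x)=\langle x-m_s,dB_s\rangle+\tfrac12|x-m_s|^2ds,$$
which proves (4.1).

*The endpoint.* The potential of $\rho_{S,\theta_S}$ has gradient $\nabla f(x)-B_S$ at $x$, and its curvature lies between $1+S$ and $\kappa+S$. Thus $-\log\rho_{S,\theta_S}(x)$ lies between the values of
$$\frac d2\log\frac{2\pi}a+\frac{|\nabla f(x)-B_S|^2}{2a}$$
at $a=\kappa+S$ and at $a=1+S$. Since $\mathbb E|\nabla f(x)-B_S|^2\le(\kappa+S)d$, replacing the first two terms of (4.1) by $Y_0$ costs at most $\kappa d/S$ in $L^1$.

*Conditioning.* Given $\mathcal F$, the process $B$ is a Brownian bridge on each interval, with drift $(B_+-B_s)/(s_+-s)$. The conditional mean of the two integrals in (4.1) is therefore $\int_0^SI(s)\,ds$. Writing $w=1/(s_+-s)$,
$$\begin{aligned}I(s)&=\mathbb E\big[w\langle B_+-B_s,x-m_s\rangle+\tfrac12|x-m_s|^2\bigm|\mathcal F\big]\\&=\mathbb E\big[\sqrt{w/\alpha}\,\langle\zeta,R\rangle+\tfrac1{2\alpha}\langle R,R'\rangle\bigm|\mathcal F\big].\end{aligned}$$
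On one interval, $\int I\,ds=\int_{1/h}^\infty K(w)\,dw$, where $K=I/w^2$.

*Smoothness.* Let $\nu$ be the law of $\theta_+$ given $\theta_-$. It is the law of $\theta_-+hX+\sqrt hz$ with $X\sim\rho_{s_-,\theta_-}$. By Prékopa's theorem, it is strongly log-concave with parameter $(h+h^2/\alpha)^{-1}\ge1/(2h)$.

Given $\theta_-$, the bridge point $\theta_s$ is a Gaussian observation of $\theta_+$ with signal-to-noise ratio $w-1/h$. The corresponding posterior mean of $\theta_+$ is $\theta_s+m_s/w$. Completing the square in $I$ gives
$$\begin{aligned}2K(w)&=\mathbb E\big[|\theta_+-\theta_s-m_s/w|^2-|B_+-B_s|^2\bigm|\mathcal F\big]\\&=\psi^\nu_{\theta_+}(w-1/h)-\frac dw-\frac1{w^2}\Big(\frac{|B_+-B_-|^2}{h^2}-\frac dh\Big).\end{aligned}$$
By Lemma B.2, there is a constant $C_4\ge1$ such that, for $k\ge1$ and $w\ge1/h$,
$$\mathbb E|K^{(k)}(w)|/k!\le d\,(C_4k)^kw^{-k-1}.\tag{D.2}$$

*Quadrature.* We have $\mathbb E|I|\le\sqrt{wd/\alpha}+d/\alpha$. So for $A\ge1$, the range $w>A/h$ contributes at most $3d/\sqrt A$ in $L^1$. Discard this range for a sufficiently large polynomial $A$.

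Cover the remaining range by consecutive pieces $[w_0,w_0+l]$ with $l=w_0/(2C_4k)$. On each piece use the $k$-point Gauss–Legendre rule. Its weights $\varpi_i$ are positive, and it is exact for polynomials of degree below $k$. By Taylor's formula and (D.2), its expected error is at most
$$\frac{2l^k}{(k-1)!}\int_{w_0}^{w_0+l}\mathbb E|K^{(k)}|\le d\,2^{-k}.$$
Taking $k=C\log(2\kappa d/\epsilon)$ gives (D.1), with $\widetilde O(1)$ nodes per grid interval.

The weights are $a_i=\varpi_iw_i^{-3/2}\alpha^{-1/2}$ and $b_i=\varpi_iw_i^{-2}/(2\alpha)$. On each grid interval they sum to $O(\sqrt\tau)$ and $O(\tau)$, respectively. This gives the stated bounds. ∎

**Lemma D.2.** *The point $x$ and the grid values of $B$ can be sampled jointly, within total variation distance $0.01$, using $\widetilde O(\kappa n_*/\tau)$ queries.*

*Proof.* Start from $\theta_0=0$. With fresh randomness at each step, set
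$$\theta_+=\theta_-+h\,T_{n_*}(s_-,\theta_-,W)+\sqrt h\,z.$$
With $T$ in place of $T_{n_*}$, this is the true transition. By joint convexity of relative entropy and Lemma B.1(c), the true transition has expected relative entropy at most $\frac h2\mathbb E|T_{n_*}-T|^2=O(\tau dn_*^{-3})$ with respect to the simulated one.

Finally, draw $x$ from $\mathcal N(\theta_S/(1+S),I/(1+S))$. By the Gaussian log-Sobolev inequality, this step adds at most
$$\frac{\mathbb E_\rho|\nabla f(x)-x|^2}{2(1+S)}\le\frac{\kappa^2d}{2S}.$$
By the chain rule, the total is at most $10^{-4}$. Apply Pinsker's inequality and set $B_s=\theta_s-sx$ on the grid. ∎

From now on we analyze the exact law.

### D.2 Multilevel corrections

Fix a node $s$ and suppress its index. Put
$$\bar\theta=\frac{1+s}\alpha\,\theta_-,\qquad v=\theta_s-\bar\theta=\frac{s-s_-}\alpha(x-B_-)+B_s-B_-.$$
Then $\mathbb E|v|^2\le2\tau\alpha d$. Define
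$$\begin{aligned}R_n&=\sqrt\alpha\,\big(x-T_n(s,\bar\theta,W^v)\big),\\ R^+&=\sqrt\alpha\,\big(x-T(s_+,\theta_+,W)\big),\\ R_n^+&=\sqrt\alpha\,\big(x-T_n(s_+,\theta_+,W)\big).\end{aligned}$$
For a third independent path $W^\circ$, put
$$\widehat R=R_{n_1}^+(W)+R_{n_*}^+(W^\circ)-R_{n_1}^+(W^\circ).$$
The last two terms are computed once and stored. They remove the bias of the coarse sampler on average, which we will need in Lemma D.4.

Draw all kick times once. Add them and the paths $W^\circ$ to $\mathcal F$; this does not affect (D.1). Given $\mathcal F$, the point $\theta_s$ is an affine function of a standard Gaussian $z$, with slope at most $\sqrt{s_+-s}$. By Lemma B.1, $\zeta$ and all the residuals above are then $\widetilde O(1)$-Lipschitz in $(z,W)$.

Averaging over all randomness, Lemma B.1 also gives
$$\begin{gathered}\|R_n-R\|_2+\|R_n^+-R^+\|_2\le C\sqrt d\,n^{-3/2},\\ \|R-R^+\|_2\le C\sqrt{\tau d},\qquad \|\widehat R-R^+\|_2\le C\sqrt d\,n_1^{-3/2}.\end{gathered}\tag{D.3}$$
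For the middle bound, use part (a) together with $\theta_+-\theta_s=(s_+-s)x+B_+-B_s$.

The *coarse term* is
$$F_0=\sum_{i=1}^M\Big(a_i\langle\zeta_i,R_{i,n_0}\rangle+b_i\langle\widehat R_i,\widehat R_i'\rangle\Big).$$
Given $\mathcal F$, each of its $2M$ summands uses its own independent Gaussian variables.

**Lemma D.3.** *With probability at least $0.95$, the quantity $\log Z-Y_0-\mathbb E[F_0\mid\mathcal F]$ can be estimated within $3\epsilon/10$ using $\widetilde O(\kappa\sqrt d/(\lambda\epsilon)+\kappa Mn_*)$ queries.*

*Proof.* Let $(A,A+D)$ be one of the pairs $(R,R_n)$, $(R^+,R_{n_1})$, or $(R^+,\widehat R)$. Consider
$$X=\langle A+D,A'+D'\rangle-\langle A,A'\rangle=\langle D,A'\rangle+\langle A,D'\rangle+\langle D,D'\rangle.$$
The explicit occurrence of $x$ cancels in $D$. Thus $D$ is determined by $W$, $W^\circ$, the kick times, and the path of $\theta$ up to the time at which $A$ is defined.

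Given these variables, $A'/\sqrt\alpha$ is the difference of two independent samples from the same posterior. So $A'$ is centered, with covariance at most $2I$. Hence $\mathbb E\langle D,A'\rangle^2\le2\|D\|_2^2$, and the same bound holds for $\langle A,D'\rangle$.

For $\langle D,D'\rangle$, apply the Gaussian Poincaré inequality given $\mathcal F$. Its gradient is at most $\widetilde O(|D|+|D'|)$. Together these bounds give
$$\mathbb E\operatorname{Var}(X\mid\mathcal F)=\widetilde O(\|D\|_2^2),\qquad \mathbb E|X|\le3\|D\|_2+\|D\|_2^2.\tag{D.4}$$
Also, $\zeta$ is a standard Gaussian independent of $R_n-R$, so
$$\mathbb E\langle\zeta,R_n-R\rangle^2=\|R_n-R\|_2^2.\tag{D.5}$$

By (D.3)–(D.5) and the choice of $n_*$, replacing $R$ by $R_{n_*}$ in (D.1) costs $\widetilde O(\lambda^3\sqrt d\,n_*^{-3/2})\le\epsilon/1000$ in $L^1$. The difference between the resulting sum and $F_0$ telescopes into the following families, where $n$ ranges over powers of two.

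| Term at each node | Level | Total weight |
|---|---|---|
| $\langle\zeta,R_{2n}-R_n\rangle$ | $n_0\le n<n_*$ | $\widetilde O(\lambda^3)$ |
| $\langle R_{2n},R_{2n}'\rangle-\langle R_n,R_n'\rangle$ | $n_1\le n<n_*$ | $\widetilde O(1)$ |
| $\langle R_{n_1},R_{n_1}'\rangle-\langle\widehat R,\widehat R'\rangle$ | $n=n_1$ | $\widetilde O(1)$ |

A term at level $n$ costs $\widetilde O(\kappa n)$ queries and has expected conditional variance $\widetilde O(dn^{-3})$. For the last row, compare both products with $\langle R^+,R^{+\prime}\rangle$ and use $\tau=n_1^{-3}$.

For each family and level, draw and store one sample at every node. This costs $\widetilde O(\kappa Mn_*)$ in total. Now choose a node with probability proportional to its weight, and output a fresh sample minus the stored one. The second moment of this output, given $\mathcal F$ and the stored samples, has expectation $\widetilde O(dn^{-3})$. By Markov's inequality, a bound of this order holds for all $\widetilde O(1)$ families and levels at once, with probability $0.99$.

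Apply (Q2) to each of these outputs, multiply by the total weight, and add back the weighted stored samples. For total error $\epsilon/10$ and failure probability $0.01$, a level of total weight $\mathsf w$ costs
$$\widetilde O\big(\kappa n+\kappa\,\mathsf w\sqrt{d/n}\,/\epsilon\big).$$
In every row, $\mathsf w/\sqrt n=\widetilde O(1/\lambda)$. Finally, each of the two $L^1$ errors exceeds $\epsilon/10$ with probability at most $0.01$. ∎

### D.3 The coarse term

Orthonormalize the finitely many Brownian functionals used by $F_0$. Given $\mathcal F$, it becomes a function of a standard Gaussian vector of dimension polynomial in $\kappa d/\epsilon$. Let $F$ be obtained from $F_0$ by projecting each factor of each inner product onto the centered ball of radius $G_0$. Here $G_0$ is $\sqrt d$ times a sufficiently large polylogarithmic factor.

**Lemma D.4.** *With probability at least $0.97$ over $\mathcal F$, we have $|\mathbb EF-\mathbb EF_0|\le\epsilon/10$, and $F$ satisfies the hypotheses of Theorem 3.1 with $q=2\lambda^{15}$ and a known $G=\widetilde O(\sqrt d)$.*

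*Proof.* The summands depend on disjoint variables, and $\sum(a_i^2+b_i^2)=\widetilde O(1)$. Hence $F$ is $\widetilde O(\sqrt d)$-Lipschitz. Put $t=q^{-10}$ and $p=q^6+\log(2M)$.

*A matrix estimate.* Let $A$ be an $O(1)$-Lipschitz map into $\mathbb R^d$, and let $H_k=\nabla^2P_tA_k$ at a fixed point. For a unit vector $e$, applying (2.1) to $\partial_eA$ gives $\sum_k|H_ke|^2\le C/t$. Hence
$$\Big\|\sum_kH_k^2\Big\|_{\rm op}\le\frac Ct,\qquad \Big\|\sum_kw_kH_k\Big\|_{\rm op}\le\frac{C|w|}{\sqrt t}\quad(w\in\mathbb R^d).\tag{D.6}$$

Let $\xi\in\mathbb R^d$ be a centered $1$-Lipschitz function of Gaussian variables. The Clark–Ocone formula writes $\xi=\int_0^1\Gamma_r\,d\widetilde B_r$ with $\|\Gamma_r\|_{\rm op}\le1$. Add $\int_0^1(I-\Gamma_r\Gamma_r^\top)^{1/2}d\widetilde B_r'$ for an independent Brownian motion $\widetilde B'$. The sum is a standard Gaussian whose conditional mean given $\widetilde B$ is $\xi$. Jensen's inequality and (2.3) therefore give
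$$\Big\|\sum_k\xi_kH_k\Big\|_p=\widetilde O\big(\sqrt{p/t}\big).\tag{D.7}$$

*Linear summands.* Let $g$ be the Gaussian seed of $W$. The bridge variable $z$ enters $R_{n_0}$ only through the shift $W^v$. By Lemma B.1(b), we can write $R_{n_0}=A(g+Ez)$, where $A$ is $O(1)$-Lipschitz and $\|E\|_{\rm op}=\widetilde O(1)$.

Smoothing $\langle\zeta,R_{n_0}\rangle$ in $g$ alone gives $\langle\zeta,(P_tA)(g+e^tEz)\rangle$. Since $\zeta$ is affine and $1$-Lipschitz in $z$, the Hessian in $(z,g)$ has norm
$$\widetilde O\Big(1+\Big\|\sum_k\zeta_kH_k\Big\|_{\rm op}\Big).$$
The matrices $H_k$ depend only on $\theta_-$, $\theta_s$, $g$, and the kick times. Under the unconditional law, $\zeta$ is a standard Gaussian independent of these. So (D.7) applies. The remaining smoothing in $z$ does not increase the $L^p$ norm of the Hessian.

*Quadratic summands.* Here
$$P_t\langle\widehat R,\widehat R'\rangle=\langle P_t\widehat R(g),P_t\widehat R(g')\rangle.$$
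The mixed block of the Hessian is a product of two bounded Jacobians. The $g$-block is $\sum_k(P_t\widehat R(g'))_kH_k$, where the $H_k$ depend only on $\theta_+$, $g$, and the kick times. Write $P_t\widehat R(g')=\xi+w$, with
$$\xi=P_tR_{n_1}^+(g')-R_{n_1}^+(W^\circ)+R^+(W^\circ),\qquad w=R_{n_*}^+(W^\circ)-R^+(W^\circ).$$

Condition on $\theta_+$, $g$, and the kick times. Then $x$ has the law of $T(s_+,\theta_+,W'')$ for a fresh path $W''$. Thus $\xi$ is distributed as an $O(1)$-Lipschitz function of Gaussian variables. It is centered, because its first two terms have the same mean and its third has mean zero. So (D.7) applies to $\xi$.

The vector $w$ is $\mathcal F$-measurable, and $\sum_i\mathbb E|w_i|^2=O(Mdn_*^{-3})=\widetilde O(1)$. With probability $0.99$, all $|w_i|$ are therefore $\widetilde O(1)$, and (D.6) bounds their contribution. The $g'$-block is symmetric to the $g$-block.

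*Combining the summands.* The Hessian of $P_tF_0$ is block diagonal with $2M$ blocks, and $(2M)^{1/p}\le e$. By Markov's inequality, outside a further event of probability $0.01$, the norm conditional on $\mathcal F$ satisfies
$$\|\nabla^2P_tF_0\|_{q^6}=\widetilde O\big(\sqrt{p/t}\big)=\widetilde O(q^8).\tag{D.8}$$

*Truncation.* The exact vectors $\zeta$, $R$, and $R^+$ have $L^k$ norm $O(\sqrt{dk})$ for $k\ge2$. By (D.3), the squared errors of the factors in $F_0$ have total expectation $O(Mdn_1^{-3})=\widetilde O(d)$. Take $k$ of order $\log(2M)$ and apply Markov's inequality. With probability $0.99$, every factor then has conditional mean length $\widetilde O(\sqrt d)$.

On this event, Gaussian concentration and the choice of $G_0$ bound the probability of any truncation by $\exp(-Cd\log^2(2\kappa d/\epsilon))$, with $C$ as large as we wish. Since $q^6=O(d)$, Hölder's inequality gives
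$$|\mathbb EF-\mathbb EF_0|\le\epsilon/10,\qquad \|\nabla(F-F_0)\|_{q^6}\le1.$$
By (2.1), $\|\nabla^2P_t(F-F_0)\|_{q^6}\le t^{-1/2}$. Hence (D.8) holds for $F$ as well.

Finally, $q^{23}=O(\lambda^{345})=O(\sqrt d)$. Taking $G$ to be a sufficiently large polylogarithmic multiple of $\sqrt d$ gives both the Lipschitz bound and (3.1). ∎

### D.4 Proof of Theorem 1.1

Generate $x$ and the grid values of $B$ by Lemma D.2. Draw the kick times, and compute $Y_0$ and the stored vectors in $\widehat R$. These steps and the stored samples of Lemma D.3 cost
$$\widetilde O(\kappa n_*/\tau)=\widetilde O\big(\kappa\lambda^8d^{1/3}\epsilon^{-2/3}\big)\le\widetilde O\Big(\frac{\kappa\sqrt d}{\lambda\epsilon}\Big).$$
The rest of Lemma D.3 has the same bound.

Estimate $\mathbb EF$ within $\epsilon/10$ by Theorem 3.1, which applies by Lemma D.4. One evaluation of $F$ costs $\widetilde O(\kappa Mn_0)=\widetilde O(\kappa\lambda^{14})$ queries. Since $q^{13}=O(\sqrt d)$, this step costs
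$$\widetilde O\Big(\kappa\lambda^{14}\Big(q^{12}+\frac{\sqrt d}{q\epsilon}\Big)\Big)=\widetilde O\Big(\frac{\kappa\sqrt d}{\lambda\epsilon}\Big).$$

Add this estimate, $Y_0$, and the estimate from Lemma D.3. The failure probabilities sum to at most $0.1$. Outside the failure events, the sum is within $\epsilon/2$ of $\log Z$, so its exponential lies in $[(1-\epsilon)Z,(1+\epsilon)Z]$. Since $\lambda\ge d^{1/690}/2$, the total number of queries is $\widetilde O(\kappa d^{1/2-1/690}/\epsilon)$. By (Q1), all of them can be made to $O_f$. ∎
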